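# Near-Optimal PAC-Learning of Weights from Chosen Qualitative Distance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

(Satoh & Okamoto 1994) proved that the $n$ weights of a similarity function can be PAC-learned from random pairs of cases marked $NEAR$ or $FAR$. Later results on half-spaces reduce the number of marked pairs to order $n/\epsilon$, which is optimal for random pairs.

We go below this bound by letting the learner choose pairs for the teacher to mark. Nothing is assumed about the distribution or the margin. When $\epsilon$ is below a fixed inverse power of $n$, we save a factor of order at least $\min(n,\log(1/\epsilon)/\log n)$. For every $\epsilon$, we also show that $\varphi^n\,\mathrm{poly}(n)\log(1/\epsilon)$ marks suffice, where $\varphi=1.618\ldots$ is the golden ratio.

Both results are nearly optimal. Until $1/\epsilon$ reaches $\varphi^n/n$, the saving can be improved by at most a factor $O(\log n)$. The base $\varphi$ cannot be improved.

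## Introduction

A case-based reasoner needs a similarity function, and an expert's judgments are a costly source of information about it. (Satoh & Okamoto 1994) reduced the learning of a weighted Euclidean distance to the learning of a half-space. By (Blumer et al. 1989), linear programming then attains error $\epsilon$ with confidence $1-\delta$ from $O((n\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ random marked pairs. (Hanneke 2016a) removed the factor $\log(1/\epsilon)$, and (Bousquet et al. 2020) did so with a half-space as output.

For random pairs, the order $n/\epsilon$ is final. The argument of (Ehrenfeucht et al. 1989) applies when mass $\Theta(\epsilon)$ is spread over the unit vectors and the rest is placed at the origin.

Further progress therefore requires chosen questions (Angluin 1988). If only sampled points may be queried, half-spaces can require $\Omega(1/\epsilon)$ questions even in fixed dimension (Dasgupta 2004). Comparisons help under margin or precision assumptions (Kane et al. 2017). The closest work is (Hopkins et al. 2020), which learns half-spaces under every distribution with $O(n\log^2 n\,\log(n/\epsilon\delta))$ questions. That algorithm, like earlier point location algorithms (Meiser 1993), must be able to test *arbitrary* linear inequalities in the weights.

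A teacher of qualitative distance cannot answer such tests. Take two attributes with weights $W_1,W_2$ and threshold $D$. A pair of cases tests $W_1x_1+W_2x_2\le D$, where $x_1,x_2$ are squared differences and hence nonnegative. No pair tests $W_1\le W_2$. In $n$ dimensions, all questions are confined to an orthant. For this problem we know of no earlier general bound below $n/\epsilon$.

The table shows our bounds for constant $\delta$, large $n$ and small $\epsilon$. Here $\ell=\log(1/\epsilon)$, and $c$ is an absolute constant.

| Accuracy | Questions sufficient | Questions necessary |
|---|---|---|
| $\epsilon>(2n)^{-c}$ | $O(n/\epsilon)$ (known) | $\Omega\big(\frac{n}{\epsilon\ell}\big)$ |
| $n\varphi^{-n}\le\epsilon\le(2n)^{-c}$ | $O\big(\frac{n}{\epsilon\ell}\log(2+\frac n\ell)\big)$ | $\Omega\big(\frac{n}{\epsilon\ell}\big)$ |
| $\epsilon<n\varphi^{-n}$ | $O\big(\min(\frac1\epsilon,\ \varphi^n n^{O(1)}\ell)\big)$ | $\Omega(\varphi^n/n)$ |

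In the middle row, the bounds agree up to a constant when $\ell=\Omega(n)$. The answer there is $\Theta(1/\epsilon)$, with no factor for the dimension.

Several tools are borrowed. Searching with certificates by majority vote comes from (Littlestone 1988; Hegedűs 1995), and using the ellipsoid method for learning comes from (Maass & Turán 1994). Our tail bound follows the treatment of monotone error regions in (Hanneke 2016b). The lower bound builds on the hidden-singleton argument of (Angluin 1988). The new parts are the certificates that stay inside the orthant, the bound on errors by coordinate records, and a way to hide singletons from every question in the orthant.

## Formal Problem Description

Let $\mathbf P$ be a distribution on Euclidean space $E^n$. For $A,B\in E^n$, let $x_{A-B}$ be the vector with coordinates $(A_j-B_j)^2$. A weight vector $W\in[0,\infty)^n$ and a threshold $D>0$ classify $(A,B)$ as $NEAR$ if $W\cdot x_{A-B}\le D$, and as $FAR$ otherwise.

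The teacher holds $(W^*,D^*)$. We call $(W,D)$ an *$\epsilon$-approximation* if the two classifications differ with $\mathbf P^2$-probability at most $\epsilon$.

A *question* is a pair, and the teacher answers with its class. We specify a question by its vector $x\in[0,\infty)^n$ of squared differences, since every such vector belongs to some pair. Marks on sampled pairs are counted as questions too. Logarithms have base 2, $\ell=\log(1/\epsilon)$, and $\varphi=(1+\sqrt5)/2$.

**Theorem 1** *There are an absolute constant $c$ and a learning algorithm with the following properties, for every $n$, $\mathbf P$, $W^*$, $D^*$ and $\epsilon,\delta\in(0,1/2]$.*

1. *It receives $N=O((n\ell+\log(1/\delta))/\epsilon)$ unmarked pairs drawn from $\mathbf P^2$.*
2. *Its output $(W,D)$ is an $\epsilon$-approximation with probability at least $1-\delta$.*
3. *If $\epsilon\le(2n)^{-c}$ and $\delta\ge2^{-n}$, the number of questions is*
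$$O\left(\frac1\epsilon\left(\frac n\ell\log\Big(2+\frac n\ell\Big)+\log\frac1\delta\right)\right).\tag{1}$$
4. *For all $\epsilon$ and $\delta$, the number of questions is at most*
$$\varphi^n(2n)^c\log N.\tag{2}$$
5. *For fixed $n$, the number of arithmetic operations is polynomial in $N$. If the cases have $b$-bit rational coordinates, $\epsilon\le(2nb)^{-c}$ and $\delta\ge2^{-n}$, a variant attains (1) in time polynomial in $n$, $b$ and $1/\epsilon$.*

**Proof:** We give one procedure for (1) and one for (2). The algorithm runs the applicable procedure with the smaller bound.

Put $d=n+1$ and $\mathcal O=[0,\infty)^d$. Represent a pair by $(x_{A-B},1)\in\mathcal O$, and let $X$ be the multiset of the $N$ sampled vectors. Represent $(W,D)$ by the linear functional
$$u(x,x_0)=W\cdot x-Dx_0 .$$
A vector is *positive* or *negative* according to the sign of $u$ on it. Let $\Omega$ be the open convex set of functionals whose weights and threshold are all positive.

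All questions will come from a finite family $\mathcal F$. It consists of the nonzero vectors of $\mathcal O\cap\operatorname{span}X$ that can be computed from 1 and the coordinates of $X$ by at most $d^{c_0}$ operations $+,-,\times,\div$. The absolute constant $c_0$ is large enough for the constructions below. Counting such programs gives
$$\log|\mathcal F|\le d^{O(1)}\log N .$$

Call a functional *generic* if it is nonzero on $\mathcal F$. Raise $D^*$ slightly, and then raise the weights by a much smaller amount. This gives a generic $u^*\in\Omega$ that agrees with the teacher on all $(x,x_0)\in\mathcal F$ with $x_0>0$. The question $x/x_0$ reveals the sign of $u^*(x,x_0)$. If $x_0=0$, the sign is known to be positive. So we can ask for the sign of $u^*$ anywhere on $\mathcal F$.

We use three published facts.

- **(F1)** Under any distribution, $O((n\log(2/\eta)+\log(1/\delta))/\eta)$ samples ensure the following with probability $1-\delta/4$: every half-space of error more than $\eta$ errs on more than an $\eta/2$ fraction of the samples (Blumer et al. 1989, Appendix A3).
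- **(F2)** Every finite set of vectors contains a basis of its span in which all members of the set have coefficients in $[-2,2]$. Such a *spanner* can be found in polynomial time (Awerbuch & Kleinberg 2008).
- **(F3)** A polytope of dimension $r\ge1$ with at most $f$ facets has at most
$$\binom{f-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{f-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}$$
vertices. Duals of cyclic polytopes attain this when $f>r\ge2$ (McMullen 1970).

The sum $\sum_i\binom{f-i}{i}$ is a Fibonacci number between $\varphi^{f-1}$ and $\varphi^f$. By (F3), the intersection of $\mathcal O$ with a subspace therefore has at most $2\varphi^d$ extreme rays.

Choose $N$ by (F1) with $\eta=\epsilon$. It now suffices to find $u\in\Omega$ that errs on at most $\epsilon N/2$ members of $X$.

For a given $u$, we say that a set $T$ *certifies* a statement if the statement holds for every generic functional that has the same signs as $u$ on $T$. The first lemma turns certificates into algorithms.

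**Lemma 1** *Suppose each generic $u\in\Omega$ is assigned a set $T(u)\subseteq\mathcal F$ of size at most $\tau$. With $(\tau+1)d^{O(1)}\log N$ questions we can find a generic $u\in\Omega$ that agrees with $u^*$ on $T(u)$ and on all earlier questions.*

*Proof.* Keep the sign patterns on $\mathcal F$ that come from generic members of $\Omega$ and fit the answers so far. Initially there are at most $2|\mathcal F|^d$ patterns. Give each vector of $\mathcal F$ its majority sign.

If no member of $\Omega$ has all these signs, Helly's theorem gives at most $d+1$ of them that no member of $\Omega$ has together. Ask about those vectors. Otherwise, choose $u\in\Omega$ with the majority signs, ask about $T(u)$, and stop if every answer agrees with $u$.

A round that does not stop contradicts a majority sign, so it removes at least half of the patterns. The pattern of $u^*$ is never removed. □

We cannot ask about a vector $g$ outside $\mathcal O$. However, if $z$ is negative and $g+z$ is positive, then $g$ is positive. The next lemma finds a $z$ that moves the required vectors into $\mathcal O$ without changing their signs. Put $R=4d^3$.

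**Lemma 2** *Let $G\subset\mathcal O$ be finite, let $\pi\in\mathcal O$, and suppose that for some $t>0$,*
$$t\le u(a)\le Rt\quad(a\in G),\qquad -Rt\le u(\pi)\le0 .$$
*Then positivity on $G$ can be certified*

*(i) by $2d+1$ vectors of $\mathcal O$, if $u(\pi)\le-t$;*

*(ii) by $\binom{2d+k}{k+1}+1$ vectors of $\mathcal O$, if there is a set $J$ of $k$ coordinates such that $a_j\le\pi_j$ for all $a\in G$ and $j\notin J$.*

*Each vector is a linear combination of $\pi$ and at most $d$ members of $G$, computed from them by $d^{O(1)}$ operations.*

*Proof.* Let $s_1,\dots,s_r$ be a spanner of $G$, and put $s=\sum s_i$. Then $t\le u(s)\le dRt$. Let $\lambda=1/(6d^2R)$, and let $\rho_i\in[0,1]$ be $u(s_i)/u(s)$ rounded down to a multiple of $\lambda$. Define $2r$ generators
$$g_i^\pm=2\lambda s\pm(s_i-\rho_is).$$
Each generator $g$ satisfies $u(g)\ge\lambda t$, and $g\ge-s$ coordinatewise.

Their cone contains $G$. To see this, write $a=\sum c_is_i$ with $|c_i|\le2$. Then
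$$a=\sum_i|c_i|\,g_i^{\operatorname{sign}c_i}+\Big(\sum_ic_i\rho_i-2\lambda\sum_i|c_i|\Big)s .$$
The last coefficient is at least $u(a)/u(s)-6d\lambda\ge0$, and $s=(g_1^++g_1^-)/(4\lambda)$.

Suppose first that $d|u(\pi)|\ge\lambda t$, which includes case (i). Let $\kappa$ be the least multiple of $\lambda/R$ for which $z=s+\kappa\pi$ has $u(z)\le0$. Then $u(z)>-\lambda t$, and $\kappa$ is a ratio of positive integers bounded by $d^{O(1)}$. For each generator $g$, the vector $g+z$ lies in $\mathcal O$ and is positive. These vectors and $z$ certify that all generators are positive.

In the remaining case, $d|u(\pi)|<\lambda t$ and hypothesis (ii) holds. Put $z=d\pi$. For a probability vector $\theta$ on the generators, let $g_\theta$ be the corresponding convex combination. Consider the polytope
$$\Theta=\{\theta:(g_\theta)_j\ge0\text{ for all }j\in J\}.$$
It is defined by $2r+k$ inequalities in dimension $2r-1$, so it has at most $\binom{2r+k}{k+1}$ vertices.

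Since $s_j\le z_j$ outside $J$, the vector $g_\theta+z$ lies in $\mathcal O$ for every $\theta\in\Theta$. It is also positive. Take these vectors for the vertices of $\Theta$, together with $z$ if $z\ne0$. They certify that $g_\theta$ is positive throughout $\Theta$. Every member of $G$ is a positive multiple of such a $g_\theta$. □

**Lemma 3** *For every generic $u$, some $T(u)\subseteq\mathcal F$ of size $4\varphi^d+O(d^2)$ certifies the signs of all members of $X$.*

*Proof.* We treat the positive members. The negative ones are treated by replacing $u$ with $-u$.

Start with $G$ equal to the set of positive members of $X$. While $G$ is nonempty, let $F=\operatorname{span}G$. If all extreme rays of $F\cap\mathcal O$ are positive, put a vector from each into $T(u)$ and stop. Otherwise take a vector $p$ on a negative extreme ray, and put it into $T(u)$.

The functionals on $F$ that are nonnegative on $G$ and nonpositive at $p$ form a cone. It is pointed because $G$ spans $F$. Hence $u|_F$ is a sum of at most $d$ functionals on its extreme rays. One of them, $h'$, has $|h'(p)|\ge|u(p)|/d$, and it satisfies $0\le h'\le u$ on $G$. Put $h=h'/|h'(p)|$. Then
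$$h(p)=-1,\qquad 0\le h(a)|u(p)|\le d\,u(a)\quad(a\in G).\tag{3}$$

For $a\in G$, let $a'=a+h(a)p$. This vector lies in $\mathcal O\cap\ker h$. There are two cases.

- If $u(a')\le0$, then (3) gives $|u(p)|/d\le u(a/h(a))\le|u(p)|$. Apply Lemma 2(i) to all these vectors $a/h(a)$, with $\pi=p$ and $t=|u(p)|/d$. This adds at most $2d+1$ vectors to $T(u)$.
- If $u(a')>0$, put $a'$ into the next set $G$. Since $p$ is certified negative, positivity of $a'$ will certify positivity of $a$.

The dimension of $F$ decreases at each stage, so there are at most $d$ stages. This gives the size bound.

Finally, we check membership in $\mathcal F$. An extreme ray of $F\cap\mathcal O$ is determined by a basis of $F$ and a set of vanishing coordinates. The functional $h$ is determined by $h(p)=-1$ and by $\dim F-1$ members of $G$ at which it vanishes. Thus each stage uses $O(d)$ members of $X$, passed through the earlier linear maps $a\mapsto a'$. Each question therefore needs only $d^{O(1)}$ operations. □

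Lemmas 1 and 3 give a functional that classifies all of $X$ correctly. This proves (2).

For (1), fix an integer $1\le k\le d$, a set $S\subseteq X$ and a generic functional $v$. A coordinate $j$ of $a$ is a *record* if $a_j>0$ and
$$\frac{a_j}{|v(a)|}>\frac{p_j}{|v(p)|}\quad\text{for every }p\in S\text{ with the same $v$-sign as }a .$$
We say that $S$ *covers $a$ under $v$* if $a$ has at most $k$ records. This is unchanged when $a$ is multiplied by a positive number.

**Lemma 4** *For every generic $u$ there is $T(u)\subseteq\mathcal F$, of size $d^{O(1)}\big(|S|+(3ed/k)^{2k}\big)$, with the following property. If a generic $v$ agrees in sign with $u$ on $T(u)$, then it does so on every member of $X$ that $S$ covers under $v$.*

*Proof.* Put $S$ into $T(u)$. By symmetry, it suffices to treat the members of $X$ that are positive under $u$.

Apply (F2) to the vectors $a/u(a)$. We obtain positive members $b_i$ such that each positive $a$ equals $\sum c_ib_i$ with $|c_i|u(b_i)\le2u(a)$. Some $i$ has $c_iu(b_i)\ge u(a)/d$. Place $a/c_i$ in group $i$. There are at most $d$ groups, and on group $i$ we have
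$$t\le u\le2dt,\qquad t=u(b_i)/2 .$$

Fix a group $G$. Put a spanner $s_1,\dots,s_r$ of $G$ into $T(u)$, and let $s=2\sum s_i$. Then $u(s)\le4d^2t$. Since each $v(s_i)$ is positive,
$$|v(a)|\le v(s)\qquad(a\in G).\tag{4}$$

Let $p\in S$ be negative, with $p_j>0$. Say that $p$ *absorbs* coordinate $j$ of $a\in G$ if
$$u\big(s+(a_j/p_j)p\big)>0 .$$
If absorption fails for some $a$, take the failing $a$ with the least $a_j$ and put $s+(a_j/p_j)p$ into $T(u)$. Do this for every such $p$ and $j$. Since $v(p)<0$,
$$v\big(s+(a_j/p_j)p\big)<0\quad\text{whenever $p$ does not absorb coordinate $j$ of $a$.}\tag{5}$$

For a set $J$ of $k$ coordinates, let $G_J$ consist of the members of $G$ whose nonzero coordinates outside $J$ are all absorbed. For each $j\notin J$ that is not identically zero on $G_J$, choose $a\in G_J$ with the largest $a_j$, and choose a $p$ that absorbs this coordinate. Let $\pi$ be the sum of the resulting vectors $(a_j/p_j)p$.

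Then $\pi$ dominates $G_J$ outside $J$, and $-Rt\le-d\,u(s)\le u(\pi)\le0$. Add the certificate of Lemma 2(ii) for $G_J$ to $T(u)$, for every $J$. The size bound follows from
$$\binom dk\binom{2d+k}{k+1}\le d\,(3ed/k)^{2k}.$$

Now suppose $a\in G$ is covered under $v$ and $v(a)<0$. Choose $J$ containing its records. For each $j\notin J$ with $a_j>0$, some negative $p\in S$ satisfies
$$(a_j/p_j)|v(p)|\le|v(a)|\le v(s),$$
where the second inequality is (4). By (5), $p$ absorbs this coordinate. Hence $a\in G_J$, and its certificate gives $v(a)>0$, a contradiction. □

We can now describe the procedure for (1). Let $k\le d$ be the largest integer with $(3ed/k)^{2k}\le\epsilon^{-1/2}$. With $y=d/k$, this condition reads $y/\log(3ey)\ge4d/\ell$. For large $c$ it follows that $k\ge1$ and
$$\frac dk=O\Big(1+\frac n\ell\log\Big(2+\frac n\ell\Big)\Big).$$
All draws from $X$ below are uniform and independent.

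*Step 1.* Ask about $O(d\ell/\sqrt\epsilon)$ random members of $X$. By (F1), with probability $1-\delta/4$, every functional consistent with these answers errs on at most $\sqrt\epsilon N$ members. Choose a consistent $u_0\in\Omega$, and let $E\subseteq X$ be its unknown error set.

*Step 2.* Ask about $m$ further random members, where $m$ is the least even integer above $C(d/k+\log(1/\delta))/\epsilon$ and $C$ is a large constant. Let $S$ consist of the draws that turn out to lie in $E$. A Chernoff bound gives $|S|\le2\sqrt\epsilon\,m$ with probability $1-\delta/4$.

We claim that, with probability $1-\delta/4$, the set $S$ covers under $u^*$ all but at most $\epsilon N/2$ members of $E$.

Call a draw *new* if it lies in $E$ and is not covered by the earlier draws in $E$. For each sign and coordinate, at most one draw in $E$ holds a record against all the others. So among any collection of draws, at most $K=2d/(k+1)$ lie in $E$ and are uncovered by the other draws in $E$.

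Condition on the multiset of the first $i$ draws and on all later draws. This determines which later draws are new, and draw $i$ is new with conditional probability at most $K/i$. The number $Y$ of new draws in the second half is therefore stochastically dominated by a binomial variable of mean $K$. For large $C$,
$$\Pr(Y\ge\epsilon m/8)\le2^{-\epsilon m/8}.$$

The uncovered part of $E$ only shrinks as draws are added. If it finally has more than $\epsilon N/2$ members, then every draw had probability more than $\epsilon/2$ of being new, given the earlier draws. By a Chernoff bound, this event and $Y<\epsilon m/8$ occur together with probability at most $e^{-\epsilon m/32}$. The two bounds sum to at most $\delta/4$, which proves the claim.

*Step 3.* Use Lemmas 1 and 4 to find $u_1$. It fits all earlier answers and is correct on every member covered under $u^*$.

*Step 4.* Ask about the members on which $u_0$ and $u_1$ disagree, and label the others by their common classification. By Step 1, this takes at most $2\sqrt\epsilon N$ questions. A wrong label belongs to a member on which both functionals err. That member lies in $E$ and is uncovered, so at most $\epsilon N/2$ labels are wrong.

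*Step 5.* If no member of $\Omega$ strictly realizes the labels, find a minimal unrealizable subset. By Helly's theorem it has at most $d+1$ members. Ask about them, which corrects at least one label, and repeat. After at most $\epsilon N/2$ repetitions, output a functional realizing all labels. It errs on at most $\epsilon N/2$ members of $X$.

The four failure probabilities sum to $\delta$. When none of these failures occurs, the steps other than Step 2 use $d^{O(1)}\ell/\sqrt\epsilon$ questions, which is $O(1/\epsilon)$ for large $c$. The procedure stops if it exceeds this budget. This proves (1).

It remains to prove condition 5. For fixed $n$, the family $\mathcal F$ and its sign patterns can be enumerated in polynomially many operations.

For $b$-bit data, each vector in Lemma 4 is obtained through a constant number of nested linear systems, followed by sums and scalings. Its bit size is thus at most some $b'=\mathrm{poly}(n,b)$, independently of $u$. Redefine $\mathcal F$ as the nonzero vectors of $\mathcal O\cap\operatorname{span}X$ of bit size at most $b'$, and choose $u^*$ for this family.

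The members of $\Omega$ that agree with $u^*$ on $\mathcal F$ form a nonempty open cone, defined by inequalities of polynomial size. Its part in the unit cube has volume at least $2^{-\mathrm{poly}(n,b)}$. The ellipsoid method can therefore make only $\mathrm{poly}(n,b)$ cuts that retain this cone (Grötschel et al. 1988, Chapter 3).

Use that method in place of Lemma 1. Add $(\eta,\eta^2,\dots,\eta^d)$ to the current center, with $\eta$ sufficiently small and of polynomial bit size. The resulting $u$ is generic and keeps all nonzero signs of the center on vectors of size at most $b'$. If $u$ lies outside $\Omega$, contradicts an earlier answer, or fails on $T(u)$, we obtain a valid cut. Otherwise it is the required functional.

By (F2) and enumeration, $T(u)$ is computable in time polynomial in $n$, $b$ and $1/\epsilon$. Steps 1 and 5 need only linear programming. The questions outside Step 2 now number $\mathrm{poly}(n,b)\,\ell/\sqrt\epsilon$, which is $O(1/\epsilon)$ when $\epsilon\le(2nb)^{-c}$. □

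Figure 1 summarizes the two procedures.

```
Learn_from_chosen_pairs(ε, δ, n)
begin
  Receive N unmarked pairs X.
  if bound (1) does not apply or bound (2) is smaller then
    Output the functional found by Lemmas 1 and 3.
  else
    Fit u0 to the answers on a small random part of X.
    Ask about m random pairs; let S be those that u0 misjudges.
    Find u1 by Lemmas 1 and 4, using S.
    Ask where u0 and u1 differ; elsewhere use their common label.
    while the labels are not realizable
      Ask about a minimal unrealizable subset and correct it.
    Output weights and a threshold that realize the labels.
end
```

Figure 1: learning from chosen pairs

The next theorem shows how little room remains for improvement.

**Theorem 2** *There are absolute constants $c_1,c_2>0$ with the following property. If $M=\min(1/\epsilon,\varphi^n/n)\ge c_1$, there is a distribution $\mathbf P$ for which no algorithm satisfies both of these conditions.*

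1. *It asks at most $c_2\,nM/\log M$ questions.*
2. *For every $(W^*,D^*)$, its output has error at most $\epsilon$ with probability at least $1/2$.*

*This holds even if the algorithm knows $\mathbf P$ and may output any classifier.*

**Proof:** Put $V=\lfloor M/16\rfloor$, which is at least 64 for large $c_1$. Let $f$ be the least positive integer with $\varphi^{f-1}/f\ge V$. Then $f\le n$ and $f=O(\log M)$. By the Fibonacci identity, some $i$ with $0<2i<f$ has $\binom{f-i}{i}\ge V$. So (F3) gives a polytope $Q$ with $f$ facets and at least $V$ vertices. Select $V$ of them.

Embed $Q$ in $[0,\infty)^f$ by the slacks of its facet inequalities. Since $Q$ is bounded, the slacks can be scaled to have sum 1. If $L=\operatorname{span}Q$, then $L\cap[0,\infty)^f$ is the cone over $Q$.

For a vertex $y$, let $\chi_y$ be the indicator vector of its zero coordinates. On $Q$, the function $\chi_y\cdot x$ is nonnegative and vanishes only at $y$. Choose $\beta_0>0$ so small that the caps $\{x\in Q:\chi_y\cdot x\le\beta_0\}$ are pairwise disjoint.

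Form $r=\lfloor n/f\rfloor$ blocks of $f$ attributes. Remaining attributes get weight zero and are ignored. For each block and selected vertex $y$, take the case whose coordinates are $\sqrt{y_j}$ in that block and zero elsewhere. Let $\mathbf P$ put mass $1/2$ at the origin and spread the rest uniformly over these $rV$ cases.

Choose the following independently and uniformly:

- a selected vertex $y^{(i)}$ for each block $i$;
- $\beta\in(0,\beta_0)$;
- $\xi$ in the ball of radius $1/2$ in $(L^r)^\perp$.

For small $\tau>0$, set $D^*=1$ and let block $i$ of $W^*$ be
$$\mathbf 1+\xi^{(i)}+\tau^i\big(\beta\mathbf 1-\chi_{y^{(i)}}\big).$$
These weights are positive. In block $i$, exactly one of the $V$ cases is $FAR$ from the origin, namely the one belonging to $y^{(i)}$.

Suppose the learner asks at most $q\le rV/64$ questions. Fix its random choices and its unmarked sample. Its decision tree contains finitely many questions $x$, and it does not depend on the target. For almost every $(\xi,\beta)$, and all sufficiently small $\tau$, each question has one of two types.

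- We have $(\mathbf 1+\xi)\cdot x\ne1$. The answer is then independent of the hidden vertices. Almost surely, every $x\notin L^r$ has this type.
- We have $x\in L^r$ and $\mathbf 1\cdot x=1$. Let $x^{(i)}$ be its first nonzero block. The answer is the sign of $(\beta\mathbf 1-\chi_{y^{(i)}})\cdot x^{(i)}$, which is almost surely nonzero. Since the caps are disjoint, at most one value of $y^{(i)}$ gives $FAR$.

Thus, with probability tending to 1 as $\tau\to0$, the run coincides with a simulation that knows $\xi$ and $\beta$ and uses at most $q$ tests of the form "is $y^{(i)}=y$?".

A pair consisting of the origin and a specified one of the $rV$ cases, in either order, has probability $1/(2rV)$. An output of error at most $\epsilon\le1/(16V)$ therefore classifies these pairs perfectly in at least $7r/8$ blocks. Append one test per block, on a vertex that the output calls $FAR$, if there is one. Success then requires a positive test in at least $7r/8$ blocks.

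At most $8(q+r)/V\le r/4$ blocks receive more than $V/8$ tests. So at least $5r/8$ blocks must have a positive answer among their first $V/8$ tests. For any one block this has probability at most $1/8$. Indeed, once the other hidden vertices are fixed, the tests on that block form a fixed sequence until one succeeds.

By Markov's inequality, the success probability is at most $1/5+o(1)$ as $\tau\to0$. Some target therefore violates condition 2. Finally, $rV/64=\Omega(nM/\log M)$. □

## Extension

Attributes often have limited ranges, and a teacher may be unable to judge cases outside them. The upper bounds survive such restrictions.

**Theorem 3** *Let $\mathcal K\subset[0,\infty)^n$ be a known full-dimensional polytope with $f$ facets, containing $x_{A-B}$ with $\mathbf P^2$-probability 1. There is a learning algorithm with the following properties.*

1. *All of its questions lie in $\mathcal K$.*
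2. *It satisfies conditions 1 and 2 of Theorem 1.*
3. *It satisfies conditions 3 and 4 of Theorem 1 with $f$ in place of $n$.*

**Proof:** Represent $x$ by its vector of facet slacks $a(x)\in\mathbb R^f$, scaled to have sum 1. Let $L$ be the span of these vectors. Each function $W\cdot x-D$ is a linear functional of $a(x)$ on $L$. Every nonzero vector of $L\cap[0,\infty)^f$ is a positive multiple of $a(x)$ for some $x\in\mathcal K$.

Run the proof of Theorem 1 with $d=f$ and with functionals on $L$. All of its questions lie in $[0,\infty)^f\cap\operatorname{span}X$. Since $\operatorname{span}X\subseteq L$, each corresponds to a permitted question. □

If every attribute ranges over an interval, $\mathcal K$ is a box and $f=2n$. Bound (1) then changes only by a constant factor.

(Satoh & Okamoto 1994) also studies relative distance information, in which the teacher compares the distances from $A$ to $B$ and from $A$ to $C$. Chosen triples can test every homogeneous linear inequality in $W^*$. The algorithm of (Hopkins et al. 2020) therefore learns that problem with $O(n\log^2n\,\log(n/\epsilon\delta))$ questions. At $\epsilon=\varphi^{-n}$ this is polynomial in $n$, whereas Theorem 2 requires exponentially many $NEAR$/$FAR$ questions. The two kinds of information have similar sample bounds when drawn at random, but they differ exponentially when chosen.

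## Conclusion

Choosing pairs reduces the qualitative distance information needed to learn weights below the optimal bound for random pairs, under every distribution. The saving grows from a constant to order $n$ as $\epsilon$ decreases from inverse polynomial to inverse exponential. Beyond $1/\epsilon\approx\varphi^n$, the dependence on $1/\epsilon$ is at most logarithmic, and the base $\varphi$ is exact.

Three questions remain. Bound (1) exceeds the lower bound by a factor $O(\log(2+n/\ell))$ when $\epsilon\ge n\varphi^{-n}$ and $\delta$ is constant. We obtain no saving for $\epsilon>(2n)^{-c}$, where Theorem 2 limits any saving to $O(\log n)$. Our procedure for (2) runs in polynomial time only for fixed $n$.
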